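# A GAUSSIAN SIGNAL IS MORE NOISE: A SHORT PROOF THAT MUON LINEARIZES NEAR THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon moves a weight matrix along the polar factor of a noisy gradient. Anonymous (2026) proved that, under Gaussian noise $sZ$ on $\mathbb{R}^{m\times n}$, the mean of this direction is linear in a small gradient, with slope $\mathbb{E}\|Z\|_*/(mns)$. We prove the full theorem by reading the slope off the fact that variances add. Symmetry makes the slope the same in every direction, so it can be measured along a random Gaussian direction. A Gaussian signal of scale $t$ only raises the noise level from $s$ to $\sqrt{s^2+t^2}$, and two derivatives of this square root give the answer. The proof needs no Stein or Gaussian shift formula, no polar coordinates, and no chi moments. The cubic order of the remainder and the local comparison with SGD follow from the same two elementary lemmas.

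## 1 INTRODUCTION

Without momentum or weight decay, the Muon optimizer (Jordan et al., 2024) takes the step

$$W_{k+1}=W_k-\eta\,\mathrm{msgn}\big(\nabla F(W_k)+sZ_k\big), \tag{1}$$

where $\mathrm{msgn}$ is the polar factor and $sZ_k$ models minibatch noise by i.i.d. $N(0,s^2)$ entries. At gradient $Y$, the mean direction and its potential are

$$\Psi_s(Y)=\mathbb{E}\,\mathrm{msgn}(Y+sZ),\qquad \phi_s(Y)=\mathbb{E}\|Y+sZ\|_*. \tag{2}$$

**The linearization theorem.** The central result of *When Muon Becomes Gradient Descent* (Anonymous, 2026, Theorem 6.1) says that the Jacobian of $\Psi_s$ and the Hessian of $\phi_s$ at the origin both equal $c_{m,n}/s$ times the identity, where

$$c_{m,n}=\frac{\mathbb{E}\|Z\|_*}{mn}.$$

That paper's local SDE and its comparison with SGD rest on this theorem. Symmetry quickly shows that the Hessian is some multiple of the identity. The work lies in finding the multiple.

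**Finding the multiple by adding noise.** Earlier proofs express the derivative as a weighted Gaussian integral and then evaluate it. We instead choose an input on which the average of $\phi_s$ is already known. If $Z'$ is an independent copy of $Z$, then $tZ'+sZ$ has the law of $\sqrt{s^2+t^2}\,Z$, so

$$\mathbb{E}\,\phi_s(tZ')=\sqrt{s^2+t^2}\;\mathbb{E}\|Z\|_*. \tag{3}$$

If the Hessian is $a$ times the identity, the second derivatives of the two sides at $t=0$ are $a\,mn$ and $\mathbb{E}\|Z\|_*/s$. This is the entire computation.

**Contributions.**

1. We give a self-contained proof of the linearization theorem from (3), for every shape $m\times n$ and every $s>0$. It includes the identity $\nabla\phi_s=\Psi_s$, which the source paper uses without proof.
2. We recover the known local SDE and noise-floor comparison from the same two lemmas.

## 2 RELATED WORK

**The original proof.** Anonymous (2026, Appendix A.5) first reduces the Hessian to a scalar by symmetry. A second-order Gaussian shift formula and a sum over a basis then lead to the integral $\mathbb{E}[\|Z\|_*(\|Z\|_F^2-mn)]$. This is evaluated in polar coordinates, using the independence of radius and direction and a recurrence for chi moments. We keep the symmetry step and replace everything after it by (3).

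**Stein-type proofs.** Xie (2026, Proposition 3.1) proves the linearization with an explicit cubic remainder by differentiating the Gaussian density. Chen et al. (2026, Proposition 3.1) obtain a cubic remainder for square matrices through rotational symmetry. The shortest previous route known to us starts from the Bussgang–Stein formula in Xie (2026, Theorem 4.1), which here reads

$$D\Psi_s(0)[H]=s^{-1}\,\mathbb{E}\big[\mathrm{msgn}(Z)\,\langle Z,H\rangle\big]. \tag{4}$$

To finish from (4), one uses equivariance of the polar factor to make this correlation scalar, and then takes its trace with the duality identity $\langle Z,\mathrm{msgn}(Z)\rangle=\|Z\|_*$. A correlation of this kind was computed earlier by Bandeira et al. (2016, Lemmas 5 and 6). Our proof needs neither (4) nor these two properties of the polar factor. Table 1 compares the routes.

| Route | Quantity that gives the slope | Tools used to reach and evaluate it |
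|---|---|---|
| Original | $\mathbb{E}[\lVert Z\rVert_*(\lVert Z\rVert_F^2-mn)]$ | second-order shift formula, polar coordinates, chi moments |
| Stein | correlations $\mathbb{E}[\mathrm{msgn}(Z)_{ij}Z_{k\ell}]$ | formula (4), polar equivariance, duality identity |
| This paper | second derivative of $\sqrt{s^2+t^2}$ | variances add |

Table 1: How the slope is found. For the full theorem, each route also uses smoothness, $\nabla\phi_s=\Psi_s$, and a symmetry argument.

**Gaussian semigroups.** Adding a small independent Gaussian and differentiating is a classical device. It is the probabilistic derivation of the heat equation, whose close relation to Stein's identity is studied by Brown et al. (2006). Our contribution is to apply it to the nuclear norm at the origin, where homogeneity gives the result in closed form. We know of no earlier proof of the Muon linearization along these lines.

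## 3 PRELIMINARIES

Write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, $\|\cdot\|_F$ for the associated norm, $\|\cdot\|_*$ for the sum of the singular values, and $r=\min(m,n)$. For a compact singular value decomposition $G=U\Sigma V^\top$, set $\mathrm{msgn}(G)=UV^\top$. Throughout, $s>0$, and $Z,Z'$ are independent $m\times n$ matrices with i.i.d. $N(0,1)$ entries. Both lemmas below are standard, and we prove them for completeness.

**Lemma 3.1 (Regularity).** *The function $\phi_s$ is smooth, $\nabla\phi_s=\Psi_s$, and each derivative of $\phi_s$ of order at least one is bounded.*

Proof: Appendix A.1.

Call a function on $\mathbb{R}^{m\times n}$ *invariant* if it is unchanged by negating a row or a column and by permuting the rows or the columns.

**Lemma 3.2 (Invariant quadratic forms).** *Every invariant quadratic form is a multiple of $\|H\|_F^2$.*

Proof: Appendix A.2. This symmetry argument also appears in Anonymous (2026, Appendices A.5 and A.6).

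## 4 LINEARIZATION OF THE MEAN POLAR FACTOR

**Theorem 4.1 (Linearization; Anonymous, 2026, Theorem 6.1).** *For all $m,n\ge1$, $s>0$ and $H\in\mathbb{R}^{m\times n}$,*

$$D\Psi_s(0)[H]=\frac{c_{m,n}}{s}H,\qquad D^2\phi_s(0)[H,H]=\frac{c_{m,n}}{s}\|H\|_F^2. \tag{5}$$

*Moreover, uniformly in $Y$ and $s$,*

$$\Psi_s(Y)=\frac{c_{m,n}}{s}\,Y+O_{m,n}\big(\|Y\|_F^3/s^3\big). \tag{6}$$

*In particular, the remainder is $o(\|Y\|_F/s)$ as $\|Y\|_F/s\to0$.*

Proof: Appendix A.3. The source paper states the $o(\cdot)$ remainder. The cubic order, known from Xie (2026) and Chen et al. (2026), takes no extra work.

*Remark 4.2 (Other norms).* The proof applies to any invariant norm $N$, with its almost-everywhere gradient in place of $\mathrm{msgn}$, and gives the slope $\mathbb{E}N(Z)/(mns)$. The entrywise $\ell_1$ norm yields the familiar slope $\sqrt{2/\pi}/s$ of sign descent. The Frobenius norm yields that of normalized gradient descent.

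## 5 MATRIX QUADRATIC: LOCAL SDE AND NOISE FLOOR

Let $W^\star$ minimize $F(W)=\|AWB-C\|_F^2$. Put $E=W-W^\star$, $P=A^\top A$ and $Q=BB^\top$, so that $\nabla F(W)=2PEQ$. Anonymous (2026) models (1) by the moment-matched diffusion

$$d\,\mathrm{vec}(E_t)=-\mathrm{vec}\,\Psi_s(2PE_tQ)\,dt+\sqrt{\eta}\;\Gamma_s(2PE_tQ)^{1/2}\,d\mathcal{B}_t, \tag{7}$$

where $\Gamma_s(Y)=\mathrm{Cov}(\mathrm{vec}\,\mathrm{msgn}(Y+sZ))$, $\mathrm{vec}$ stacks columns, and $\mathcal{B}_t$ is a standard Brownian motion in $\mathbb{R}^{mn}$.

**Corollary 5.1 (Local SDE; Anonymous, 2026, Theorem 7.1 and Appendix A.11).** *Fix $s,\eta,P,Q$. Up to errors $O(\|E\|_F^3)$ in the drift and $O(\|E\|_F^2)$ in the diffusion coefficient, (7) is*

$$d\,\mathrm{vec}(E_t)=-\frac{2c_{m,n}}{s}(Q\otimes P)\,\mathrm{vec}(E_t)\,dt+\sqrt{\frac{\eta r}{mn}}\;d\mathcal{B}_t. \tag{8}$$

*Suppose also that $P,Q\succ0$, and give SGD the learning rate $\eta'=\eta c_{m,n}/s$, which matches the contraction per step. Then the stationary covariance of (8) equals that of the SGD diffusion multiplied by*

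$$\frac{r\,mn}{(\mathbb{E}\|Z\|_*)^2}\ge1. \tag{9}$$

Proof: Appendix A.4.

## 6 LIMITATIONS AND DISCUSSION

The statements above are known, and only the proof of Theorem 4.1 is offered as new. Compared with the original proof, it removes the whole integral calculation. The Stein route is already short, so the saving there is in the tools required more than in the number of lines. Our account of Xie (2026) and Chen et al. (2026) follows their main texts. The Stein row of Table 1 describes the shortest completion of (4) that we know, and is not a transcription of their appendices.

Lemma 3.1 uses the smoothness and decay of the Gaussian density, but no formula for its derivatives. Accordingly, we do not obtain Xie's explicit constant $\sqrt{r/6}$ in (6). Corollary 5.1 concerns the diffusion model, as in the source, and makes no claim about the discrete iterates. The source's deterministic finite-time theorem is a separate result that we do not revisit.

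## 7 CONCLUSION

Symmetry leaves one number undetermined in Muon's mean response to a small gradient. A Gaussian signal reveals that number, because its only effect is to increase the noise variance.

## A PROOFS

Sections A.1–A.3 form the complete proof of Theorem 4.1.

### A.1 Proof of Lemma 3.1 (regularity)

The gradient of $\|\cdot\|_*$ at a full-rank matrix $G$ is $\mathrm{msgn}(G)$. To check this, assume $m\ge n$ by transposing, and let $S=(G^\top G)^{1/2}$, which is smooth in $G$. Then $\|G\|_*=\mathrm{tr}\,S$ and $\mathrm{msgn}(G)=GS^{-1}$. Differentiating $S^2=G^\top G$, multiplying by $S^{-1}$ and taking traces gives $\mathrm{tr}\,dS=\langle GS^{-1},dG\rangle$.

Since $Y+sZ$ has full rank almost surely and a norm is Lipschitz, dominated convergence gives $\nabla\phi_s=\Psi_s$. Finally, $\Psi_s$ is the convolution of the bounded function $\mathrm{msgn}$ with the density of $sZ$, a Schwartz function. It is therefore smooth and bounded, and so is each of its derivatives. □

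### A.2 Proof of Lemma 3.2 (invariant quadratic forms)

Two distinct entries of $H$ lie in different rows or in different columns. Some negation therefore changes the sign of exactly one of them, so their product has coefficient zero. Permutations carry any position to any other, so all squared entries have the same coefficient. □

### A.3 Proof of Theorem 4.1 (linearization)

Negations and permutations of rows or columns preserve both the nuclear norm and the law of $Z$. Hence $\phi_s$ is invariant, and so is its Hessian form at $0$. By Lemma 3.2, $D^2\phi_s(0)[H,H]=a\|H\|_F^2$ for some $a$.

Variances of independent Gaussians add, so for every real $t$,

$$\mathbb{E}\,\phi_s(tZ')=\mathbb{E}\|tZ'+sZ\|_*=\sqrt{s^2+t^2}\;\mathbb{E}\|Z\|_*.$$

Differentiate twice at $t=0$. We may do so under the expectation because the first two derivatives of $\phi_s$ are bounded. This gives

$$a\,\mathbb{E}\|Z'\|_F^2=\frac{\mathbb{E}\|Z\|_*}{s}.$$

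Since $\mathbb{E}\|Z'\|_F^2=mn$, we have $a=c_{m,n}/s$. As $\Psi_s=\nabla\phi_s$, both identities in (5) follow.

For (6), note that $\Psi_s(Y)=\Psi_1(Y/s)$. The map $\Psi_1$ is odd, so its Taylor terms of orders zero and two vanish at the origin. Its third derivative is bounded, and Taylor's theorem finishes the proof. □

### A.4 Proof of Corollary 5.1 (local SDE)

*Drift.* Apply (6) to $Y=2PEQ$ and use $\mathrm{vec}(PEQ)=(Q\otimes P)\,\mathrm{vec}(E)$.

*Diffusion.* Since $\Psi_s(0)=0$, the quadratic form of $\Gamma_s(0)$ is $H\mapsto\mathbb{E}\langle\mathrm{msgn}(Z),H\rangle^2$. It is invariant, because $\mathrm{msgn}$ commutes with negations and permutations of rows or columns. Its trace is $\mathbb{E}\|\mathrm{msgn}(Z)\|_F^2=r$, so Lemma 3.2 gives $\Gamma_s(0)=\frac{r}{mn}I$.

The map $\Gamma_s$ is even. It is also smooth, being built from Gaussian convolutions of bounded functions. The matrix square root is smooth near a positive definite matrix, so

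$$\Gamma_s(Y)^{1/2}=\sqrt{\frac{r}{mn}}\,I+O(\|Y\|_F^2).$$

This proves (8).

*Noise floor.* Put $K=Q\otimes P\succ0$. For $\beta,v>0$, the process $dx=-2\beta Kx\,dt+\sqrt{v}\,d\mathcal{B}_t$ has stationary covariance $\frac{v}{4\beta}K^{-1}$. Equation (8) has $(\beta,v)=(c_{m,n}/s,\ \eta r/(mn))$. An SGD direction has mean $2PEQ$ and covariance $s^2I$, so its diffusion has $(\beta,v)=(1,\ \eta's^2)$. The ratio of the stationary covariances is

$$\frac{\eta rs/(mn\,c_{m,n})}{\eta\,c_{m,n}\,s}=\frac{r\,mn}{(\mathbb{E}\|Z\|_*)^2}.$$

By Cauchy–Schwarz, $(\mathbb{E}\|Z\|_*)^2\le\mathbb{E}\|Z\|_*^2\le r\,\mathbb{E}\|Z\|_F^2=r\,mn$, which gives (9). □
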